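# Sharp rates for denoising by convex relaxations, with an application to Cryo-EM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well Euclidean projection onto a convex set containing the latent support can denoise $Y=X+\sigma G\in\mathbb R^n$, where $G$ is standard Gaussian. We treat the two models of Fefferman, Gangopadhyay, Lassas, Marty and Narayanan: laws with a lower-mass condition of exponent $d$, and Cryo-EM images of a three-dimensional density with bounded $H^1$ norm. The support is known, $0<\sigma\le1$, and $n$ exceeds a constant. All rates are worst-case over the model and sharp up to constants.

Projection onto the convex hull has mean squared error $\sigma^2\min\{n,\sigma^{-p/(p+1)}\}$, where $p=d$ in the first model and $p=8/5$ in the second. The hull is not the best relaxation. The best one has mean squared error $\sigma^2\min\{n,(n\sigma^2)^{-p/(p+2)}+\log(e/\sigma)\}$, a rate that first rises and then falls with $n$. For $n\ge\sigma^{-2}$, enlarging the hull by $O(\sigma)$ attains the optimal rate among all estimators. In Cryo-EM this lowers the root mean squared error from $\sigma^{9/13}$ to $\sigma\sqrt{\log(e/\sigma)}$.

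## 1 Introduction

When clean data lie on a low-dimensional set, a noisy observation can be improved by moving it toward that set. The set is seldom convex, and a common remedy is to project onto a convex set that contains it. This paper asks how much accuracy that remedy costs, and which convex set should be used.

Formally, let $X$ have law $\mu$ with compact support $\mathcal M$ in the unit ball of $\mathbb R^n$. We observe $Y=X+\sigma G$, with $G\sim\mathcal N(0,I_n)$ independent of $X$. A *convex relaxation* is a closed convex set $L\supseteq\mathcal M$, and its denoiser is the Euclidean projection $P_L(Y)$. The smallest relaxation is $K=\operatorname{conv}(\mathcal M)$.

Fefferman, Gangopadhyay, Lassas, Marty and Narayanan [11] project onto the hull after a PCA step. They assume the lower-mass condition
$$\mu(B(x,r))>c_0r^d\qquad(x\in\mathcal M,\ 0<r\le2),\tag{1.1}$$
in which necessarily $c_0<2^{-d}$. They verify it with $d=3$ for a model of Cryo-Electron Microscopy (Cryo-EM). Their error bound has three terms. The PCA bias and the algorithmic error can be made arbitrarily small with enough samples. The third term is the error of exact projection, which they bound by $C\sigma^{1/2}$. They leave sharp lower bounds open.

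We find the exact order of this third term, and of its analogue for the best relaxation. The argument has three parts.

1. **An inflated hull.** We replace the points of a net by small balls of unequal radii and take their convex hull. In high ambient dimension this set can denoise polynomially better than $K$.
2. **A lower bound for every relaxation.** A ball inscribed in $K$ limits the accuracy of every $L\supseteq K$. This bound matches the inflated hull.
3. **The geometry of Cryo-EM images.** Although they are parametrized by $SO(3)$, their hull behaves in the worst case like that of a set of dimension $8/5$. The upper bound compares two images through the Fourier mass between their central slices. The lower bound is an explicit staircase of thin discs.

We now place these results in context. For finite dictionaries, least squares over the hull is known to be suboptimal [13, 10], and $Q$-aggregation repairs it with a penalty [10]; see also [4]. Under (1.1), our upper bound for the hull can also be deduced from entropy estimates for convex hulls [6] and Chatterjee's theorem [8], so we do not claim it as new. With $d=3$, that route gives mean squared error $\sigma^{5/4}$ for Cryo-EM. The true order is $\sigma^{18/13}$.

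Chandrasekaran and Jordan [7] compare relaxations through their tangent cones. That comparison always favors the smaller set, and it is exact as $\sigma\to0$ for fixed sets [15]. Al-Ghattas [1] showed by example that the order can reverse at larger noise. To our knowledge, the optimal rate over all relaxations, its dependence on $n$, and the Cryo-EM exponent are new.

Several tools are borrowed. The radii of the inflated hull come from the balancing principle for power diagrams [3]. Lemma 4.1 is Talagrand's small-ball argument [17], and the link between small balls and entropy is due to Kuelbs and Li [12]. The packing step in Lemma 6.1 is a continuous form of an argument of Chazelle and Welzl [9]. The discs in Section 6.3 have the parabolic scaling of Knapp's example and of curvelets [5].

### 1.1 Preliminaries

For a nonempty closed convex set $L$, write
$$\mathcal R(L,x)=\mathbb E\|P_L(x+\sigma G)-x\|^2,\qquad \mathcal R(L,\mu)=\int\mathcal R(L,x)\,\mu(dx).$$
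Projection is $1$-Lipschitz, so $\mathcal R(L,x)\le n\sigma^2$ whenever $x\in L$.

Let $\gamma$ be the law of $G$. In place of the Gaussian width used in [11], we work with the small-ball exponent
$$\phi_{\mathcal M}(h)=-\log\gamma(A_h),\qquad A_h=\Big\{g:\sup_{x\in\mathcal M}|\langle g,x\rangle|\le h\Big\}.$$
The unit ball of a subspace $V$ is $B_V$. Constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $d$ and $c_0$. In the Cryo-EM model they are absolute. Five standard inequalities, (A.1)–(A.5), are stated in Appendix A.

**Preview of the Main Result.** The complete statements are Theorem 5.2, Proposition 5.3 and Corollary 6.5.

**Main Theorem** (informal). *Take $p=d$ for the laws satisfying (1.1), and $p=8/5$ for the Cryo-EM model of Section 6. For $n\ge n_0$ and $0<\sigma\le1$,*
$$\sup_\mu\mathcal R(K,\mu)\asymp\sigma^2\min\{n,\ \sigma^{-p/(p+1)}\},$$
$$\sup_\mu\inf_{L\supseteq\mathcal M}\mathcal R(L,\mu)\asymp\sigma^2\min\{n,\ (n\sigma^2)^{-p/(p+2)}+\log(e/\sigma)\}.$$

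When $n\ge\sigma^{-2}$, the worst-case root mean squared errors have the following orders.

| | Lower mass | Cryo-EM |
|---|---|---|
| Convex hull, upper bound in [11] | $\sigma^{1/2}$ | $\sigma^{1/2}$ |
| Convex hull, exact order | $\sigma^{(d+2)/(2d+2)}$ | $\sigma^{9/13}$ |
| Best convex relaxation | $\sigma\sqrt{\log(e/\sigma)}$ | $\sigma\sqrt{\log(e/\sigma)}$ |
| Best estimator | $\sigma\sqrt{\log(e/\sigma)}$ | $\sigma\sqrt{\log(e/\sigma)}$ |

## 2 Algorithm

### 2.1 Algorithm $\mathrm{Inflate}(\mathcal M,\sigma,h)$

Assume $n\ge2$ and $\phi_{\mathcal M}(h)\le n$.

1. Choose a $\sigma$-net of distinct points $x_1,\dots,x_N\in\mathcal M$.
2. Put $A=\{g\in A_h:\|g\|\ge\sqrt n/10\}$. Let $\nu$ be the law of $G/\|G\|$ conditional on $G\in A$.
3. Choose $r\in\mathbb R^N$, normalized by $\min_ir_i=\sigma$, that minimizes the convex function
$$F(r)=\int\max_i\big(\langle\theta,x_i\rangle+r_i\big)\,\nu(d\theta)-\frac1N\sum_ir_i.$$
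4. Return the convex hull $L$ of the closed balls $B(x_i,r_i)$.

The idea is that $Y$ lies at distance about $\sigma\sqrt n$ from the clean point. A small ball of radius $r_i$ therefore lowers the squared distance to $Y$ by about $2r_i\sigma\sqrt n$, while it moves the output by only $r_i$. The radii act as a penalty, and their cost decreases as $n$ grows.

### 2.2 Correctness of the algorithm

**Proposition 2.1.** *Let $\mathcal M$ be a compact subset of the unit ball, with $n\ge2$ and $\phi_{\mathcal M}(h)\le n$. The algorithm is well defined, and $K\subseteq L\subseteq K+B(0,\sigma+20h/\sqrt n)$. For every $x\in\mathcal M$,*
$$\mathcal R(L,x)^{1/2}\le4\sigma+\frac{40h}{\sqrt n}+\sigma\sqrt{2\phi_{\mathcal M}(h)+2\log(2N)}.$$

*Proof.* The Chernoff bound gives $\mathbb P(\|G\|<\sqrt n/10)\le(\sqrt e/10)^n\le\frac12e^{-n}$. Hence $\gamma(A)\ge\frac12e^{-\phi_{\mathcal M}(h)}$. The measure $\nu$ has a density on the sphere, and $\nu$-almost surely
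$$|\langle\theta,x_i\rangle|\le10h/\sqrt n\quad\text{for all }i.\tag{2.1}$$

Adding a constant to all the $r_i$ leaves $F$ unchanged. On $\{\min_ir_i=\sigma\}$ we have $F(r)\ge(\max_ir_i-\sigma)/N-1$. So a global minimizer exists.

Let $\Theta_i$ be the set of unit vectors $\theta$ at which index $i$ attains the maximum in $F$. Ties lie in hyperplane sections of the sphere, which are $\nu$-null. Thus $\partial_iF=\nu(\Theta_i)-1/N$, and at the minimizer every $\Theta_i$ has measure $1/N$.

Take an index $i$ with $r_i=\sigma$, and a point $\theta\in\Theta_i$ satisfying (2.1). For every $j$,
$$r_j\le\sigma+\langle\theta,x_i-x_j\rangle\le\sigma+20h/\sqrt n.$$
Together with $r_j\ge\sigma$, this proves both inclusions.

Now fix $x\in\mathcal M$ and choose $i$ with $\|x-x_i\|\le\sigma$. The set $A^i=\{g\in A:g/\|g\|\in\Theta_i\}$ has Gaussian measure $\gamma(A)/N$. For $g\in A^i$, the point $z=x_i+r_ig/\|g\|$ maximizes $\langle g,\cdot\rangle$ over $L$, so $P_L(z+\sigma g)=z$. Since $P_L$ is $1$-Lipschitz,
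$$\|P_L(x+\sigma G)-x\|\le2\|x-z\|+\sigma\|G-g\|\le4\sigma+\frac{40h}{\sqrt n}+\sigma\|G-g\|.$$
Take the infimum over $g\in A^i$ and apply (A.1). ∎

### 2.3 Noise reduction by the hull itself

**Proposition 2.2.** *For $x\in\mathcal M$ and $h>0$, we have $\mathcal R(K,x)\le4\sigma h+2\sigma^2\phi_{\mathcal M}(h)$.*

*Proof.* Let $u=P_K(x+\sigma G)-x$. Every $g\in A_h$ satisfies $\langle g,u\rangle\le2h$, so
$$\langle G,u\rangle\le\operatorname{dist}(G,A_h)\,\|u\|+2h.\tag{2.2}$$
The variational inequality for projections gives $\|u\|^2\le\sigma\langle G,u\rangle$. Therefore $\|u\|^2\le\sigma^2\operatorname{dist}(G,A_h)^2+4\sigma h$, and (A.1) finishes the proof. ∎

Inflation thus replaces the term $\sigma h$ by $h^2/n$, at the price of $\sigma^2\log(2N)$.

## 3 Lower bounds from inscribed balls

**Proposition 3.1.** *Let $x\in\mathcal M$. Suppose that $x'+rB_V\subseteq K$, where $\dim V=m\ge1$ and $\|x-x'\|\le\beta r$. There is $c_\beta>0$, depending only on $\beta$, such that every closed convex $L\supseteq\mathcal M$ satisfies*
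$$\mathcal R(L,x)\ge c_\beta\,m\min\{\sigma^2,\ r^2/n\}.\tag{3.1}$$
*For the hull itself,*
$$\mathcal R(K,x)\ge c_\beta\,m\min\{\sigma^2,\ r^2/\phi_{\mathcal M}(r\sqrt m/4)\}.\tag{3.2}$$

*Proof.* Put $u=P_L(x+\sigma G)-x$ and $\eta^2=\mathbb E\|u\|^2$, and define
$$v=x'-x+r\,P_VG/\|P_VG\|.$$
Then $x+v\in L$ and $\|v\|\le(1+\beta)r$. Also $\mathbb E\langle G,v\rangle=r\,\mathbb E\|P_VG\|\ge r\sqrt{m/2}$.

The variational inequality $\langle\sigma G-u,v-u\rangle\le0$ implies $\sigma\langle G,v\rangle\le\sigma\langle G,u\rangle+\langle u,v\rangle$. Taking expectations,
$$r\sqrt{m/2}\le\mathbb E\langle G,u\rangle+(1+\beta)r\eta/\sigma.$$
The bound $\mathbb E\langle G,u\rangle\le\sqrt n\,\eta$ now gives (3.1).

If $L=K$, use (2.2) and (A.1) with $h=r\sqrt m/4$ instead:
$$\mathbb E\langle G,u\rangle\le\sqrt{2\phi_{\mathcal M}(h)}\,\eta+r\sqrt m/2.$$
Since $1/\sqrt2>1/2$, this gives (3.2). ∎

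## 4 Estimating small-ball probabilities

**Lemma 4.1.** *Let $\mathcal A_i$, for $i\ge0$, be sets of at most $Q2^{ip}$ vectors, each of norm at most $\rho2^{-i}$, where $p>0$. Suppose that for all $g$,*
$$\sup_{x\in\mathcal M}|\langle g,x\rangle|\le\sum_{i\ge0}\max_{v\in\mathcal A_i}|\langle g,v\rangle|.$$
*Then $\phi_{\mathcal M}(h)\le C_pQ(\rho/h)^p$ for all $h>0$.*

*Proof.* Define the real number $i_0$ by $8\rho2^{-i_0}=h$. The thresholds $h_i=\rho2^{-i_0-|i-i_0|/2}$ have sum at most $h$. So $A_h$ contains the intersection of the slabs $\{|\langle g,v\rangle|\le h_i\}$ over all $i$ and all $v\in\mathcal A_i$.

Put $\lambda(t)=-\log\mathbb P(|G_1|\le t)$. By (A.2),
$$\phi_{\mathcal M}(h)\le Q2^{i_0p}\sum_{j\in\mathbb Z-i_0}2^{jp}\,\lambda\big(2^{j-|j|/2}\big).$$
We have $\lambda(t)\le C+\log(1/t)$ for $t\le1$, and $\lambda(t)\le Ce^{-t^2/2}$ for $t\ge1$. The sum is therefore bounded in terms of $p$ alone. ∎

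## 5 Main Results

Both models will be treated through the same three properties.

**Definition 5.1.** A family of classes $\mathcal P_n$ of laws on the unit ball of $\mathbb R^n$ has *exponent* $p>0$ if the following hold for $n\ge n_0$, with constants independent of $n$.

- **(H1) Complexity.** For every $\mu\in\mathcal P_n$ and $0<h\le1$, the support has an $h$-net of size at most $Ch^{-C}$, and $\phi_{\mathcal M}(h)\le Ch^{-p}$.
- **(H2) Inscribed balls.** For each integer $1\le m\le cn$ there are $\mu\in\mathcal P_n$, a subspace $V$ of dimension $m$, and $r\asymp m^{-1/2-1/p}$ with the following property. For every $x$ in a set of $\mu$-measure at least $1/4$, some $x'$ with $\|x-x'\|\le Cr$ satisfies $x'+rB_V\subseteq K$.
- **(H3) Bayes risk.** If $0<\sigma\le1$ and $n\ge C_0/\sigma$, then for some $\mu\in\mathcal P_n$ every estimator has mean squared error at least $c\sigma^2\log(e/\sigma)$.

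**Theorem 5.2.** *Let $\mathcal P_n$ have exponent $p$. The following hold for $0<\sigma\le1$ and all $n$ larger than a constant. All constants depend only on $p$ and on those of Definition 5.1.*

1. *The hull satisfies*
$$\sup_{\mu\in\mathcal P_n}\mathcal R(K,\mu)\asymp\sigma^2\min\{n,\sigma^{-p/(p+1)}\}.$$
2. *The best relaxation satisfies*
$$\sup_{\mu\in\mathcal P_n}\inf_{L\supseteq\mathcal M}\mathcal R(L,\mu)\asymp\sigma^2\min\{n,(n\sigma^2)^{-p/(p+2)}+\log(e/\sigma)\}.$$
*The upper bounds in parts 1 and 2 hold uniformly over $x\in\mathcal M$.*
3. *If $n\ge\sigma^{-2}$, the rate in part 2 is $\sigma^2\log(e/\sigma)$. It is attained with $L\subseteq K+B(0,21\sigma)$, and no estimator has a better worst-case rate, even if it knows $\mu$.*
4. *There is $\mu\in\mathcal P_n$ such that every orthogonal projection $\Pi$ satisfies*
$$\sup_{x\in\mathcal M}\mathcal R(\Pi K,x)\ge c\sigma^2\min\{n,\sigma^{-p/(p+1)}\}.$$

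Part 4 concerns the estimator of [11] with an exact support oracle. No choice of subspace, by PCA or otherwise, improves its rate uniformly over the clean point.

*Proof.* Put $s=\sigma^{-p/(p+1)}$ and $t=(n\sigma^2)^{-p/(p+2)}$. Recall that $n\sigma^2$ is always an upper bound.

**1. Upper bounds.** Proposition 2.2 with $h=\sigma^{1/(p+1)}$ gives $\mathcal R(K,x)\le C\sigma^2s$.

For part 2, take $h=\min\{1,(n\sigma^2)^{1/(p+2)}\}$. Then $h^{-p}=\max\{1,t\}$ and $h^2/n\le\sigma^2h^{-p}$. If $\phi_{\mathcal M}(h)>n$, then $n\le C\max\{1,t\}$ and the bound $n\sigma^2$ suffices. Otherwise Proposition 2.1 and (H1) give
$$\mathcal R(L,x)\le C\sigma^2\big(t+\log(e/\sigma)\big).$$

**2. Lower bound for the hull.** Apply (H2) with $m=\min\{\lfloor cn\rfloor,\lceil s\rceil\}$. Since $m\le2s$, we have $r^2\ge cm\sigma^2$. By (H1) and the monotonicity of $\phi_{\mathcal M}$, we have $\phi_{\mathcal M}(r\sqrt m/4)\le Cm$. Thus (3.2) gives $\mathcal R(K,x)\ge cm\sigma^2$ on a set of measure at least $1/4$.

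**3. Lower bound for every relaxation.** If $n\ge C_0/\sigma$, then (H3) supplies the logarithmic term. If $n<C_0/\sigma$, then $t\ge c\log(e/\sigma)$. It therefore remains to prove the bound $c\sigma^2\min\{n,t\}$ when $t$ is bounded below by a constant.

Apply (H2) with $m=\min\{\lfloor cn\rfloor,\lceil t\rceil\}$. Since $m\le Ct$, we have $r^2\ge cn\sigma^2$. So (3.1) gives $\mathcal R(L,\mu)\ge cm\sigma^2$ for every $L\supseteq\mathcal M$.

**4. Large ambient dimension.** Let $n\ge\sigma^{-2}$. Then $h=1$ in Step 1, and $\phi_{\mathcal M}(1)\le n$ for large $n$. Proposition 2.1 gives the inclusion in part 3. If also $n\ge C_0^2$, then $n\ge C_0/\sigma$, so (H3) applies.

**5. Dimension reduction.** Use the law from Step 2, and put $e_\Pi=\sup_{x\in\mathcal M}\|x-\Pi x\|$. By orthogonality,
$$\mathcal R(\Pi K,x)=\|x-\Pi x\|^2+\mathcal R(\Pi K,\Pi x).$$
If $e_\Pi\ge r/2$, we are done because $r^2\ge cm\sigma^2$.

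Otherwise, let $v\in V$ be a unit vector. Both points $x'\pm rv$ lie in $K$, so $\|v-\Pi v\|\le e_\Pi/r<1/2$. Hence $\dim\Pi V=m$ and $\Pi K\supseteq\Pi x'+\frac r2B_{\Pi V}$. By (A.3), $\phi_{\Pi\mathcal M}\le\phi_{\mathcal M}$. Applying (3.2) to $\Pi\mathcal M$ gives $\mathcal R(\Pi K,\Pi x)\ge cm\sigma^2$ for the points $x$ of (H2). ∎

**Proposition 5.3.** *Fix an integer $d\ge1$ and $0<c_0<2^{-d}$. The laws on the unit ball satisfying (1.1) have exponent $d$.*

*Proof.* **(H1).** By (1.1), a maximal $h$-separated subset of $\mathcal M$ has at most $c_0^{-1}(2/h)^d$ points. Take such nets for $h=2^{-i}$, $i\ge0$. Let $\mathcal A_0$ be the first net. Let $\mathcal A_i$ consist of the differences between each point of the $i$th net and a nearest point of the previous net. Lemma 4.1 then applies with $p=d$.

**(H2).** Let $m\le n-d$ and $\tau=1/(4d)$. Divide $[0,\tau]^d$ into $\lceil(4m)^{1/d}\rceil^d$ equal cubes. On $2m$ of them place smooth bumps of height $\kappa=cm^{-1/d}$, one in each direction $\pm e_i$ of $\mathbb R^m$. Extend periodically. For small $c$ this gives a $1$-Lipschitz map $w:\mathbb R^d\to\mathbb R^m$ with $w(0)=0$, which vanishes on at least half of each period cell.

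Let $\mu$ be the image of the uniform law on $[0,1]^d$ under
$$g(u)=\frac{(u,w(u))}{2\sqrt d}.$$
Its support is a smooth graph in the unit ball. The map $g$ is $1$-Lipschitz for the sup norm on the cube. So balls of radius $\rho\le2$ centered on the graph have mass at least $\min\{\rho,1\}^d\ge(\rho/2)^d$, and (1.1) holds.

The points $u\in[\tau,1-\tau]^d$ with $w(u)=0$ have measure at least $1/4$. Fix such a $u$, and let $w(u^*)=\pm\kappa e_i$. The point $u$ is a convex combination of points of $(u^*+\tau\mathbb Z^d)\cap[0,1]^d$. Hence $(u,\pm\kappa e_i)/(2\sqrt d)\in K$. The hull of these $2m$ points contains an $m$-dimensional ball about $g(u)$ of radius $\kappa/(2\sqrt{dm})$.

**(H3).** Let $k=1+\lfloor\log_4(1/\sigma)\rfloor$, which is at most $n$ when $n\ge1/\sigma$. Let $\mu$ be uniform on $\{\pm\sigma/4\}^k$. The diameter $\Delta=\sigma\sqrt k/2$ satisfies $\Delta/2\le2^{-k}$. A ball of radius $\rho\le\Delta$ about a vertex has mass at least $2^{-k}\ge(\rho/2)^d$, and a larger ball has mass one. So (1.1) holds.

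The coordinates are independent, and each has Bayes risk $c\sigma^2$ by scaling. The total Bayes risk is $ck\sigma^2$. ∎

## 6 Application to Cryo-Electron Microscopy

We use the model of [11] in the physical dimension three. Let $\mathbb B$ be the ball of radius $1/2$ in $\mathbb R^3$. Let $\mathcal F$ consist of the real $C^1$ functions supported in $\mathbb B$ with
$$\|\nabla f\|_2\le\frac4{\pi\sqrt2},\qquad\|f\|_2\le\frac1{\sqrt2}.$$
As in [11], $f$ may change sign. For $u\in L^2(\mathbb B)$ and $R\in SO(3)$, the *image* of $u$ is
$$\Phi_u(R)(y)=\int u\big(R^{-1}(y,z)\big)\,dz,\qquad y\in\mathbb R^2.$$
Cauchy–Schwarz gives $\|\Phi_u(R)\|_2\le\|u\|_2$.

The *viewing direction* is $\omega=R^{-1}e_3$. We write $U_\theta$ both for rotation about $e_3$ and for its action on images. Two images with the same viewing direction differ by some $U_\theta$.

Divide $[-1/2,1/2]^2$ into $n=N_{\rm pix}^2$ square pixels. Identify $\mathbb R^n$ with the subspace of $L^2(\mathbb R^2)$ spanned by their indicators, and let $S$ be the orthogonal projection onto it. For $v$ supported in the square, Poincaré's inequality gives
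$$\|v-Sv\|_2\le\|\nabla v\|_2/N_{\rm pix}.\tag{6.1}$$

The *Cryo-EM model* consists of the laws of $X=S\Phi_f(R)$, with $f\in\mathcal F$ and $R$ Haar distributed. It is shown in [11] that these laws satisfy (1.1) with $d=3$. In particular they have the nets required in (H1).

### 6.1 Covering the images up to in-plane rotation

The first estimate requires no smoothness.

**Lemma 6.1.** *Let $u\in L^2(\mathbb B)$ and $i\ge0$. There is a set $\mathcal I_i$ of at most $16^{i+1}$ images of $u$ such that every image of $u$ lies within $C2^{-i}\|u\|_2$ of $U_\theta I$, for some $I\in\mathcal I_i$ and some $\theta$.*

*Proof.* Normalize $\|u\|_2=1$. Since $u$ is supported in $\mathbb B$, Plancherel's theorem gives $\int(|\hat u|^2+|\nabla\hat u|^2)\le C$. Let $\nu$ be the probability measure on $\mathbb R^3$ with density proportional to this integrand. Define a pseudometric on $S^2$ by
$$\delta(\omega,\omega')=\nu\{\xi:\langle\xi,\omega\rangle\langle\xi,\omega'\rangle<0\}.$$

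**1. Comparing two images.** Let $R$ have viewing direction $\omega$, and let $\omega'$ make an angle $\alpha\le\pi$ with $\omega$. Let $O_t$ be rotation by $t$ about an axis orthogonal to both, with $O_\alpha\omega=\omega'$. Then $R'=RO_\alpha^{-1}$ has viewing direction $\omega'$. By the Fourier slice theorem,
$$\|\Phi_u(R)-\Phi_u(R')\|_2^2=(2\pi)^{-2}\int_{\omega^\perp}|\hat u(\xi)-\hat u(O_\alpha\xi)|^2\,d\xi.$$

Every $F\in C^1[0,T]$ satisfies
$$|F(T)-F(0)|^2\le8\int_0^T(|F|^2+|F'|^2),$$
whatever the value of $T$. For $T\le1$ this is Cauchy–Schwarz. For $T\ge1$, bound each endpoint value using the adjacent unit interval.

Apply this inequality along each arc $t\mapsto O_t\xi$, parametrized by length. The arcs sweep out the double wedge in the definition of $\delta$ exactly once. In cylindrical coordinates, the volume element is arc length times $d\xi$. Hence
$$\|\Phi_u(R)-\Phi_u(R')\|_2^2\le C\,\delta(\omega,\omega').\tag{6.2}$$

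**2. Packing the sphere.** Draw $\xi_1,\xi_2$ independently from $\nu$. Let $\zeta$ be one of the two unit vectors orthogonal to both, chosen by a fair coin. We claim that for every $\omega$ and every $0<\lambda\le1$,
$$\mathbb P\{\delta(\omega,\zeta)\le\lambda\}\ge\lambda^2/4.\tag{6.3}$$

Fix a great semicircle $(\omega_t)_{0\le t\le\pi}$ starting at $\omega$. For almost every $\xi$, the function $\langle\xi,\omega_t\rangle$ changes sign exactly once, at a time $\tau(\xi)$. So $t\mapsto\delta(\omega,\omega_t)$ is the distribution function of $\tau$ under $\nu$. It is continuous because planes are $\nu$-null. Consequently, with $\omega^1=\omega_{\tau(\xi_1)}$, the distance $\delta(\omega,\omega^1)$ is uniform on $[0,1]$.

Next travel from $\omega^1$ along a semicircle in $\xi_1^\perp$ until it meets $\xi_2^\perp$, at a point $\omega^2$. By the same argument, $\delta(\omega^1,\omega^2)$ is uniform conditional on $\xi_1$. The two distances sum to at most $\lambda$ with probability $\lambda^2/2$. Independently, $\zeta=\omega^2$ with probability $1/2$. This proves (6.3).

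Points at mutual distance greater than $\lambda$ have disjoint balls of radius $\lambda/2$. By (6.3), there are at most $16\lambda^{-2}$ of them. Take a maximal such set with $\lambda=4^{-i}$, choose one image for each of its directions, and apply (6.2). ∎

### 6.2 The small-ball exponent

**Proposition 6.2.** *In the Cryo-EM model, $\phi_{\mathcal M}(h)\le Ch^{-8/5}$ for $0<h\le1$, at every resolution.*

*Proof.* **1. Polynomial pieces.** For every $\ell\ge1$ there is a polynomial $p_\ell$ of degree at most $\ell$ with $\|f-p_\ell\|_{L^2(\mathbb B)}\le C/\ell$. Indeed, discarding the frequencies $|\xi|>\ell/4$ costs $C/\ell$. Replacing $e^{i\langle x,\xi\rangle}$ by its Taylor polynomial of degree $\ell$ in the remaining integral costs $C\ell^{3/2}(e/8)^\ell$.

For $\ell=1,2,4,\dots$, put $f_\ell=(p_\ell-p_{\ell/2})1_{\mathbb B}$, with $p_{1/2}=0$. Then $f=\sum_\ell f_\ell$ and $\|f_\ell\|_2\le C/\ell$. Integrating monomials along chords shows that every image of $f_\ell$ lies in
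$$E_\ell=\big\{(1/4-|y|^2)_+^{1/2}\,Q(y):\ Q\text{ a polynomial of degree}\le\ell\big\}.$$
This space is rotation invariant and has dimension at most $4\ell^2$. Let $\phi_\ell$ be the small-ball exponent of the pixelated images of $f_\ell$. Note that $\langle g,Sv\rangle=\langle g,v\rangle$ for $g\in\mathbb R^n$.

**2. One piece.** Apply Lemma 6.1 to $f_\ell$. Put $\mathcal W_0=\mathcal I_0$. For $i\ge1$, form $\mathcal W_i$ by subtracting from each $I\in\mathcal I_i$ its approximation by a rotated element of $\mathcal I_{i-1}$. The elements of $\mathcal W_i$ lie in $E_\ell$ and have norm at most $C2^{-i}/\ell$. Telescoping gives
$$\sup_R|\langle g,\Phi_{f_\ell}(R)\rangle|\le\sum_{i\ge0}\max_{w\in\mathcal W_i}\sup_\theta|\langle g,U_\theta w\rangle|.$$

The function $\theta\mapsto\langle g,U_\theta w\rangle$ is a trigonometric polynomial of degree at most $\ell$. By Bernstein's inequality, its sup norm is at most twice its largest absolute value at $8\ell$ equally spaced angles. Lemma 4.1 therefore applies with $p=4$, $Q=C\ell$ and $\rho=C/\ell$. It yields
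$$\phi_\ell(h)\le C\ell^{-3}h^{-4}\qquad(h>0).\tag{6.4}$$

The event defining $\phi_\ell$ depends only on the component of $G$ in $SE_\ell$. Standard Gaussian measure in dimension $k$ satisfies $\gamma(tA)\ge t^k\gamma(A)$ for $0<t\le1$. Starting from (6.4) at the level $\ell^{-5/4}$, we obtain
$$\phi_\ell(h)\le C\ell^2+4\ell^2\log(\ell^{-5/4}/h)\qquad(0<h\le\ell^{-5/4}).\tag{6.5}$$

**3. Summation.** Let $\ell_0$ be the least power of two with $6\ell_0^{-5/4}\le h$. For $\ell=2^j\ell_0$, set $h_\ell=\ell_0^{-5/4}2^{-|j|/2}$. These numbers sum to at most $h$. Apply (A.2), using (6.4) for $j\ge0$ and (6.5) for $j<0$:
$$\phi_{\mathcal M}(h)\le\sum_\ell\phi_\ell(h_\ell)\le C\ell_0^2\Big(\sum_{j\ge0}2^{-j}+\sum_{j<0}4^{j}(1+|j|)\Big)\le Ch^{-8/5}.\qquad∎$$

### 6.3 A staircase of thin discs

The next density has tiny images from half of all directions. Its edge-on images span a large ball about the origin.

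**Proposition 6.3.** *For $1\le m\le cn$, there are $f\in\mathcal F$, a subspace $V$ of dimension $m$, and $r\asymp m^{-9/8}$ such that $rB_V\subseteq K$ and $\mathbb P(\|X\|\le Cr)\ge1/2$.*

*Proof.* Let $q\ge1$ be an integer and put $a=\varepsilon/q$. The small absolute constant $\varepsilon$ is fixed in Step 4. Until then, no constant depends on it.

**1. The density.** Fix a smooth radial function $\psi$ on $\mathbb R^2$, supported in the unit disc, such that $\bar\psi(s)=\int\psi(s,t)\,dt$ has $L^2$ norm one. Fix a smooth $\chi$ supported in $[-1/2,1/2]$ with
$$\|\chi\|_2=1,\qquad\int\chi(t)\,dt=\int t\chi(t)\,dt=0.$$
Define a thin disc and $q$ centers by
$$D(x)=\psi\Big(\frac{x_1}a,\frac{x_3}a\Big)\,\chi\Big(\frac{x_2}{a^2}\Big),\qquad z_j=\Big(t_j,t_j,\frac14\Big),\quad t_j=\frac j{8q}\quad(1\le j\le q).$$
Set
$$f_0(x)=\sum_jD(x-z_j),\qquad f(x)=c_1q^{-1/2}\big(f_0(x)-f_0(-x)\big).$$
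The $2q$ discs are disjoint and lie in $\mathbb B$, and $\|D\|_2+\|\nabla D\|_2\le C$. So $f\in\mathcal F$ for a small absolute $c_1$. Since $f$ is odd, $U_\pi$ negates each image. Hence $K=-K$.

**2. Edge-on images.** For integers $0\le k,l<q$, put
$$b=a^2(8l,0,4k),\qquad\Omega=e_2b^\top-be_2^\top,\qquad T_{k,l}=e^\Omega\in SO(3).$$
Then $|b|\le9\varepsilon a$ and $\langle b,z_j\rangle=a^2(k+lj/q)$. We show that the tilt $T=T_{k,l}$ nearly translates the $j$th disc to $z_j'=z_j+\langle b,z_j\rangle e_2$.

Let $\Lambda=\operatorname{diag}(a,a^2,a)$. Since $b\perp e_2$, we have $\|\Lambda^{-1}\Omega\Lambda\|\le C\varepsilon$. Also $z_j'-Tz_j=t_jb+O(\varepsilon^2a^2)$, so $|\Lambda^{-1}(z_j'-Tz_j)|\le C\varepsilon$. Thus, for $x=z_j'+\Lambda v$,
$$\Lambda^{-1}(T^{-1}x-z_j)=v+O\big(\varepsilon(1+|v|)\big).$$
It follows that $D(T^{-1}x-z_j)$ and $D(x-z_j')$ differ by at most $C\varepsilon$, and that both vanish for $|v|>3$.

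Next apply the rotation $W_\alpha$ about $e_2$, with $\alpha\in\{i/(2q):0\le i<q\}$. It preserves $D$ and commutes with $\Lambda$. We orient it so that $W_\alpha z_j'$ has first coordinate $s_j(\alpha)=t_j\cos\alpha+\frac14\sin\alpha$. The translated discs then have the image
$$\Psi_{\alpha,k,l}(y)=a\sum_{j=1}^q\bar\psi\Big(\frac{y_1-s_j(\alpha)}a\Big)\,\chi\Big(\frac{y_2-t_j}{a^2}-k-\frac{lj}q\Big).$$

For each disc, the error in the image is at most $C\varepsilon a$, on a rectangle of area $Ca^3$. For all $\alpha,k,l$, the $j$th rectangle lies in the strip $|y_2-t_j|\le C\varepsilon^2/q$. These strips are disjoint and lie in the upper half-plane. Therefore
$$v_{\alpha,k,l}(y)=\frac{\Psi_{\alpha,k,l}(y)-\Psi_{\alpha,k,l}(-y)}{\sqrt{2qa^5}}$$
is a unit vector. With $\kappa=\sqrt2\,c_1a^{5/2}$, it satisfies
$$\|\kappa^{-1}\Phi_f(W_\alpha T_{k,l})-v_{\alpha,k,l}\|_2\le C\varepsilon.\tag{6.6}$$

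**3. Their Gram matrix.** On $[0,1/2]$ we have $s_j'\ge1/8$. So for $\varepsilon<1/32$, vectors with different $\alpha$ have disjoint supports. For equal $\alpha$,
$$\langle v_{\alpha,k,l},v_{\alpha,k',l'}\rangle=\frac1q\sum_{j=1}^q\Gamma\Big(k-k'+(l-l')\frac jq\Big),\qquad\Gamma(t)=\int\chi(s)\chi(s+t)\,ds.$$

The function $\Gamma$ is even, is supported in $[-1,1]$, and has integral zero. Its integral between any two integers therefore vanishes.

If $l=l'$ and $k\ne k'$, the inner product is zero. If $l\ne l'$, it is a Riemann sum for an integral equal to zero, so its absolute value is at most $\|\Gamma'\|_1/q$. Each row of the Gram matrix has at most $q^2$ such entries.

The Gram matrix of the $q^3$ vectors thus has trace $q^3$ and squared Frobenius norm at most $C_1q^3$. Its eigenvalues that are at least $1/2$ sum to at least $q^3/2$. By Cauchy–Schwarz, there are at least $q^3/(4C_1)$ of them.

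**4. In-plane rotations and pixels.** Let $v=v_{\alpha,k,l}$. In its definition, replace $\bar\psi$ by $a\bar\psi'$ and $\chi$ by its compactly supported primitive. This gives a function $v^\sharp$ with $\partial_2v^\sharp=\partial_1v$ and $\|v^\sharp\|_2\le Ca$. In frequency variables $\eta$, this says
$$\|(\eta_1/\eta_2)\hat v\|_2\le Ca\|\hat v\|_2.$$

Let $\tilde v$ be obtained by restricting $\hat v$ to the double sector within angle $1/(2q)$ of the $\eta_2$-axis. Outside this sector $|\eta_1/\eta_2|\ge1/(2q)$, so
$$\|v-\tilde v\|_2\le Cqa=C\varepsilon.$$
Rotations by $\theta\in\{i/q:0\le i<q\}$ carry the sector to disjoint sectors. The $q$ families $\{U_\theta\tilde v_{\alpha,k,l}\}$ are therefore mutually orthogonal.

Assume $N_{\rm pix}\ge\varepsilon^{-3}q^2$. Since $\|\nabla v\|_2\le Ca^{-2}$, (6.1) gives $\|SU_\theta v-U_\theta v\|_2\le C\varepsilon$. Let $\mathbf A$ be the matrix with the $q^4$ columns
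$$\kappa^{-1}S\Phi_f(U_\theta W_\alpha T_{k,l}).$$
By (6.6), each column lies within $C\varepsilon$ of the corresponding $U_\theta\tilde v_{\alpha,k,l}$.

By orthogonality, the singular values of $(U_\theta\tilde v_{\alpha,k,l})$ are those of $(\tilde v_{\alpha,k,l})$, each repeated $q$ times. Apply (A.4) twice. The singular values of $\mathbf A$ are then within $\ell_2$-distance $C\varepsilon q^2$ of those of $(v_{\alpha,k,l})$, each repeated $q$ times.

By Step 3, at least $q^4/(4C_1)$ of the latter are at least $1/\sqrt2$. At most $C\varepsilon^2q^4$ of these can fall below $1/2$. Fix $\varepsilon$ so that $\mathbf A$ has at least $q^4/(8C_1)$ singular values that are at least $1/2$.

**5. The inscribed ball.** Since $K$ is symmetric, it contains $\kappa\mathbf Aw$ whenever $\|w\|_1\le1$, and hence whenever $\|w\|_2\le q^{-2}$. Take $q=\lceil(8C_1m)^{1/4}\rceil$. The resolution condition holds if $m\le cn$. Let $V$ be spanned by the top $m$ left singular vectors of $\mathbf A$. Then $rB_V\subseteq K$, with
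$$r=\frac\kappa{2q^2}\asymp q^{-9/2}\asymp m^{-9/8}.$$

**6. Typical images.** With probability $1/2$, the viewing direction satisfies $|\omega_2|\ge1/2$. The integral of $D$ along the line through $(x_1,0,x_3)$ in direction $\omega$ is
$$\frac{a^2}{|\omega_2|}\int\psi\Big(\frac{(x_1,x_3)}a+\frac{at}{\omega_2}(\omega_1,\omega_3)\Big)\chi(t)\,dt.$$
By Taylor's formula and the two vanishing moments of $\chi$, this is $O(a^4)$. The image of one disc is supported on a set of area $Ca^2$, so its norm is at most $Ca^5$. Summing over the discs gives $\|X\|\le Cq^{1/2}a^5\le Cr$. ∎

### 6.4 A lower bound for all estimators

**Lemma 6.4.** *The Cryo-EM model satisfies (H3).*

*Proof.* Let $\rho=\rho_0\sqrt\sigma$, with $\rho_0$ a small constant. Let $f$ be a multiple of a fixed nonnegative radial bump, rescaled to radius $\rho$ and centered at $e_3/4$.

Its images are translates of one function, whose norm we call $\kappa$. The first coordinate of the center of the image is uniform on $[-1/4,1/4]$. By scaling, $f\in\mathcal F$ provided that $\kappa\le c\rho^{3/2}$. We may therefore take $\kappa^2=c_2\sigma^2\log(1/\rho)$, with $c_2$ small in terms of $\rho_0$.

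If $n\ge C_0/\sigma$ with $C_0$ large, then (6.1) gives $\kappa/2\le\|X\|\le\kappa$, and $X$ is supported within $2\rho$ of its center. Two independent copies of $X$ are thus orthogonal except with probability $16\rho$.

Let $X'$ be a fresh draw from the posterior of $X$ given $Y$. The mutual information satisfies $I(X;X')\le I(X;Y)\le\kappa^2/(2\sigma^2)$. By (A.5),
$$\mathbb P\{\langle X,X'\rangle\ne0\}\le\frac{\frac{c_2}2\log(1/\rho)+\log2}{\log(1/(16\rho))}\le\frac12.$$
The Bayes risk equals $\frac12\mathbb E\|X-X'\|^2$, which is at least $\kappa^2/8$. ∎

### 6.5 Sharp denoising rates for Cryo-EM

**Corollary 6.5.** *The Cryo-EM model has exponent $8/5$, so all of Theorem 5.2 applies. In particular, for $n=N_{\rm pix}^2\ge n_0$ and $0<\sigma\le1$,*
$$\sup_{f\in\mathcal F}\mathcal R(K,\mu)\asymp\min\{n\sigma^2,\ \sigma^{18/13}\},$$
$$\sup_{f\in\mathcal F}\inf_{L\supseteq\mathcal M}\mathcal R(L,\mu)\asymp\sigma^2\min\{n,\ (n\sigma^2)^{-4/9}+\log(e/\sigma)\}.$$

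*Proof.* Proposition 6.2 gives (H1). Proposition 6.3 gives (H2) with $x'=0$, since $9/8=1/2+5/8$. Lemma 6.4 is (H3). ∎

## 7 Conclusion

We found the worst-case error of projection onto the convex hull, and onto the best convex relaxation, in both models of [11]. For $n\le\sigma^{-p/(p+1)}$, no relaxation removes more than a constant fraction of the noise in the worst case. Beyond that dimension the rate of the hull stays fixed, while the rate of the best relaxation falls. By $n=\sigma^{-2}$ it has reached the rate of the best estimator.

Our results concern exact projection with known support. We have not bounded the number of samples or the running time needed to construct the inflated hull from noisy data. The examples in the lower bounds depend on $\sigma$ and $n$, and a particular smooth density may be denoised much better. It would be interesting to know whether the radii can be estimated efficiently from the noisy observations.

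## Appendix A. Standard inequalities

**(A.1) Talagrand [18].** For a Borel set $A$ with $\gamma(A)>0$,
$$\mathbb E\operatorname{dist}(G,A)^2\le2\log(1/\gamma(A)).$$
This is the transportation inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$, applied to $\gamma$ conditioned on $A$.

**(A.2) Gaussian correlation [16].** Countably many closed, origin-symmetric convex sets satisfy $\gamma(\bigcap_iA_i)\ge\prod_i\gamma(A_i)$.

**(A.3) Anderson [2].** If $A$ is closed, origin-symmetric and convex, and $\Pi$ is an orthogonal projection, then $\mathbb P(G\in A)\le\mathbb P(\Pi G\in A)$.

**(A.4) Mirsky [14].** The decreasingly ordered singular values of two matrices of the same size satisfy $\sum_i(s_i(\mathbf A)-s_i(\mathbf B))^2\le\|\mathbf A-\mathbf B\|_F^2$. For columns in $L^2$, we apply this in their finite-dimensional span.

**(A.5) Fano.** For probability measures $P,Q$ and an event $E$,
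$$P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2.$$
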